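\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BTS}{\text{BTS}}
\newcommand{\FH}{\text{IRS.FH}}
\newcommand{\VZ}{\text{IRS.V-Zero}}

\title{A Simpler Analysis of Information Relaxation Bounds\\ for Budgeted Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the three performance bounds that Jeong and Min associate with Budgeted Thompson Sampling and two of its refinements. Their monotonicity theorem orders these bounds above the Bayes-optimal value. We give a short, self-contained proof of it in full generality. The only difficult comparison reduces to one pathwise inequality and the convexity of $x\mapsto x^+$. Their accompanying theorem on suboptimality gaps turns out to be false as stated: a two-armed Beta-Bernoulli example violates all three of its inequalities. We prove a corrected version that accounts for the costs of the arms.
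\end{abstract}

\section{Introduction}

Thompson Sampling \citep{thompson1933} draws a model from the posterior and acts as if the draw were true. In a \emph{budgeted multi-armed bandit} (MAB), where every pull has a cost, this rule becomes Budgeted Thompson Sampling (BTS) \citep{xia2015}. Building on information relaxation \citep{brown2010} and its application to classical bandits by \citet{min2019}, \citet{jeong2024} introduced two refinements of BTS, called IRS.FH and IRS.V-Zero. Each policy comes with a benchmark, and their Theorem~1 states that
\[ W^\BTS\ge W^\FH\ge W^\VZ\ge V^\star, \]
where $V^\star$ is the Bayes-optimal value.

The difficulty is in the middle inequality. The only proof we know of is that of \citet{min2019}, which Jeong and Min adapt to budgets. It changes the payoff of one pull of one arm at a time, through a doubly indexed family of optimization problems with a different $\sigma$-field at each step. In each step a random variable occurs several times inside a maximum, and only one occurrence is to be averaged. This calls for a special variant of Jensen's inequality, whose consequence Jeong and Min import as a lemma.

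This note makes three contributions. First, we treat all pulls of an arm at once. A deterministic inequality bounds the maximum by a sum of positive parts, and the ordinary Jensen inequality applies to each term. The induction over pulls and the variant of Jensen's inequality both disappear. We keep the arm-by-arm replacement of \citet{min2019} and their one-line proof of the first inequality. Bounding a maximum of sums by a sum of positive parts is a classical device from critical path analysis \citep{meilijson1979}. What we observe is that it gives exactly the comparison needed here.

Second, we show that the suboptimality theorem of \citet[Theorem~2]{jeong2024} cannot be proved as stated. Under its hypotheses, all three policies can earn a vanishing fraction of $V^\star$.

Third, we prove a corrected suboptimality theorem for arbitrary costs. The proof of the monotonicity theorem, in Appendix~\ref{app:mono}, does not depend on these last two results.

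\section{Problem Formulation and Preliminaries}

\paragraph{Rewards and costs.}
There are $K$ independent arms and a budget $B\in\mathbb N$. Arm $a$ has a positive integer cost $c_a$ and a parameter $\theta_a$ drawn from a prior. Given $\theta_a$, its successive rewards $R_{a,1},R_{a,2},\dots$ are i.i.d.\ and nonnegative with mean $\mu_a$, where $\E\mu_a<\infty$. The allocations that a budget $b$ can pay for form the set
\[ \mathcal N(b)\triangleq\Big\{n\in\mathbb Z_{\ge0}^K:\sum_a c_an_a\le b\Big\}. \]
We write $c_{\min},c_{\max}$ for the extreme costs, $N_a\triangleq\lfloor B/c_a\rfloor$, and $T\triangleq\max_aN_a+1$.

\paragraph{Mean reward estimates.}
Define
\[ \hat\mu_{a,i}\triangleq\E[\mu_a\mid R_{a,1},\dots,R_{a,i}],\qquad
S_a(n)\triangleq\sum_{i=1}^n\hat\mu_{a,i-1},\qquad Y_a\triangleq\hat\mu_{a,N_a-1}. \]
To cover unaffordable arms, we put $\hat\mu_{a,-1}\triangleq\hat\mu_{a,0}$.

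\paragraph{Policy and performance.}
At epoch $t$, a policy $\pi$ selects an arm $A_t$ using its past observations and independent internal randomness. It stops when the selected arm is unaffordable. Its expected total reward is $V(\pi)$, and $V^\star\triangleq\sup_\pi V(\pi)$.

\section{Algorithms}

We recall the three policies and bounds from \citet{jeong2024}. At each epoch, with remaining budget $b$, a policy samples parameters and future rewards from the posterior. It then applies one of the following rules to the sample, with any fixed tie-breaking rule.

\paragraph{Budgeted Thompson Sampling.}
The policy $\pi^\BTS$ maximizes the ratio of sampled mean to cost. Its bound is
\[ W^\BTS\triangleq B\,\E\max_a\frac{\mu_a}{c_a}. \]

\paragraph{IRS.FH.}
The policy $\pi^\FH$ replaces the sampled mean by the posterior mean after $h_a$ further, sampled, rewards. The original pseudo-code takes $h_a=\lfloor b/c_a\rfloor$, while the accompanying text takes one fewer. Our arguments cover both choices. Its bound is
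\[ W^\FH\triangleq B\,\E\max_a\frac{Y_a}{c_a}. \]

\paragraph{IRS.V-Zero.}
Here the bound is
\[ W^\VZ\triangleq\E\max_{n\in\mathcal N(B)}\sum_aS_a(n_a). \]
The policy $\pi^\VZ$ solves this \emph{inner problem} with the current posterior, the budget $b$ and the sampled rewards. It selects an arm that has the most pulls in the solution.

\section{Analysis}

\begin{theorem}[Monotonicity of performance bounds; \citealp{jeong2024}]\label{thm:mono}
Every Bayesian budgeted MAB satisfies
\[ W^\BTS\ge W^\FH\ge W^\VZ\ge V^\star. \]
\end{theorem}

Appendix~\ref{app:mono} contains the proof, and the idea is the following. Once the other arms are fixed, each extra pull of an arm displaces something else. We assign a price $\lambda_i$ to the $i^\text{th}$ pull, and allow the player to buy any pull whose payoff exceeds its price, in any order. For suitable prices this can only help the player, and it does not help at all when every pull has the same payoff. The pulls are now decoupled, so Jensen's inequality applies to each separately.

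We turn to the gaps between the policies and their bounds. Call an instance \emph{$(L,\nu)$-smooth} if each arm has a natural exponential family of reward distributions, with log-partition function $\psi_a$ satisfying $\psi_a''\le L$, and a prior density proportional to $\exp(\xi_a\theta-\nu\psi_a(\theta))$, where $\nu>0$. We take the natural parameter to range over $\mathbb R$, as it does for Bernoulli and binomial rewards. Put
\[ H\triangleq\sqrt L\Big(\frac K{\sqrt\nu}+2\sqrt{KT}\Big),\qquad
H'\triangleq H-\frac13\sqrt{\frac{LT}K},\qquad \ell\triangleq\sqrt{2\log T}. \]
Theorem~2 of \citet{jeong2024} asserts that, when $B\ge2c_{\max}$, the gaps $W-V(\pi)$ of BTS, IRS.FH and IRS.V-Zero are respectively at most
\begin{equation}\label{eq:claimed}
2\big(\sqrt{L/\nu}+\ell H\big),\qquad 2\big(\sqrt{L/\nu}+\ell H'\big),\qquad \sqrt{L/\nu}+\ell H'.
\end{equation}

\begin{proposition}[Counterexample]\label{prop:counter}
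Let $B$ be a large even integer and $\varepsilon=(\log B)^{-2}$. Take two Bernoulli arms with costs $1$ and $B/2$, and priors $\mathrm{Beta}(2\varepsilon,2-2\varepsilon)$ and $\mathrm{Beta}(1,1)$. Then $V^\star\ge B\varepsilon$, while each of the three policies has $V(\pi)=o(B\varepsilon)$ as $B\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. These instances are $(1/4,2)$-smooth and have $B=2c_{\max}$. By Theorem~\ref{thm:mono}, all three gaps are at least $(1-o(1))B/\log^2B$, whereas the quantities in \eqref{eq:claimed} are $O(\sqrt{B\log B})$. The original argument applies probability matching at the epoch in which a given unit of budget is spent. Whether an epoch spends that unit depends on the arm selected in it, so this conditioning is biased toward expensive arms.

The following version is valid for all costs.

\begin{theorem}[Suboptimality gap]\label{thm:gap}
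For an $(L,\nu)$-smooth instance and any $\beta>0$, let
\[ \kappa\triangleq\Big\lceil\frac{c_{\max}}{c_{\min}}\Big\rceil,\qquad
\Gamma\triangleq\E\max_a\frac{\mu_a}{c_a},\qquad
G\triangleq\beta H+KT\sqrt{L/\nu}\,\frac{e^{-\beta^2/2}}\beta. \]
Then
\begin{align*}
W^\BTS-V(\pi^\BTS)&\le(c_{\max}-1)\Gamma+\kappa G,\\
W^\BTS-V(\pi^\FH)&\le(c_{\max}-1)\Gamma+\kappa G+\kappa^2\sqrt{KL}\big(1/\sqrt\nu+2\sqrt T\big),\\
W^\VZ-V(\pi^\VZ)&\le(c_{\max}-1)\Big(1+\sum_ac_a\Big)\Gamma+\kappa c_{\max}(G+2H).
\end{align*}
\end{theorem}

Appendix~\ref{app:gap} gives the proof. By Theorem~\ref{thm:mono}, the second line also bounds $W^\FH-V(\pi^\FH)$. For fixed arms and costs, taking $\beta=\ell$ restores the rate $O(\sqrt{T\log T})$.

An additive term is unavoidable in the first two lines. Take $B=5$ and a single arm of cost $2$, whose reward is a constant $M$ plus a Bernoulli variable with a uniform prior. Both gaps then exceed $M/2$, although $L$ and $\nu$ do not depend on $M$. Nor can $\kappa$ be replaced by a constant in those lines, since $(c_{\max}-1)\Gamma\le B\varepsilon/2+1$ in Proposition~\ref{prop:counter}.

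\begin{remark}[Unit costs]\label{rem:unit}
Suppose that all $c_a=1$ and $B\ge2$. Then $\kappa=1$, the terms in $\Gamma$ vanish, and $\ell>1.4$. With $\beta=\ell$ we have $G\le\ell H+K\sqrt{L/\nu}\le2\ell H$, which gives the first bound in \eqref{eq:claimed}. The second is trivial for $K=1$, and for $K\ge2$ it follows from
\[ K+\sqrt K\le2+\ell K,\qquad 2\sqrt{KT}\le\ell\Big(2\sqrt{KT}-\tfrac23\sqrt{T/K}\Big). \]
With $\beta=\sqrt{\log T}$ and $K,\nu$ fixed, $G+2H=(2+o(1))\sqrt{LKT\log T}$, whereas $\ell H'\ge2.3\sqrt{LKT\log T}$. So the third bound also holds once $B$ is large in terms of $K$ and $\nu$. We do not recover its exact constants for smaller $B$.
\end{remark}

\section{Conclusion}

The ordering of the information relaxation bounds needs nothing beyond the ordinary Jensen inequality, once the pulls of an arm are separated by prices. The ordering holds for all costs, but the guarantees for the corresponding policies must depend on the costs. We have not tried to optimize that dependence in Theorem~\ref{thm:gap}.

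\begin{thebibliography}{9}
\bibitem[Brown et~al.(2010)]{brown2010}
D.~B. Brown, J.~E. Smith, and P.~Sun. Information relaxations and duality in stochastic dynamic programs. \emph{Operations Research}, 58(4):785--801, 2010.

\bibitem[Jeong and Min(2024)]{jeong2024}
W.~Jeong and S.~Min. Improving Thompson sampling via information relaxation for budgeted multi-armed bandits. \emph{Reinforcement Learning Conference}, 2024. arXiv:2408.15535.

\bibitem[Meilijson and N\'adas(1979)]{meilijson1979}
I.~Meilijson and A.~N\'adas. Convex majorization with an application to the length of critical paths. \emph{Journal of Applied Probability}, 16(3):671--677, 1979.

\bibitem[Min et~al.(2019)]{min2019}
S.~Min, C.~Maglaras, and C.~C. Moallemi. Thompson sampling with information relaxation penalties. \emph{Advances in Neural Information Processing Systems} 32, 2019. Full version: arXiv:1902.04251; \emph{Management Science}, 2025.

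\bibitem[Russo and Van~Roy(2014)]{russo2014}
D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem[Thompson(1933)]{thompson1933}
W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25:285--294, 1933.

\bibitem[Xia et~al.(2015)]{xia2015}
Y.~Xia, H.~Li, T.~Qin, N.~Yu, and T.-Y. Liu. Thompson sampling for budgeted multi-armed bandits. \emph{IJCAI}, 2015. arXiv:1505.00146.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:mono}}\label{app:mono}

\subsection{Proof of $W^\BTS\ge W^\FH$}

By independence of the arms, $Y_a=\E[\mu_a\mid Y_1,\dots,Y_K]$. Jensen's inequality therefore gives $\E\max_aY_a/c_a\le\E\max_a\mu_a/c_a$. \qed

\subsection{Proof of $W^\FH\ge W^\VZ$}

\begin{lemma}\label{lem:price}
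Let $D_0,\dots,D_N$ be real numbers, and let each of $X_1,\dots,X_N$ be a conditional expectation of an integrable random variable $Y$. Then
\[ \E\max_{0\le n\le N}\Big\{D_n+\sum_{i=1}^nX_i\Big\}\le\E\max_{0\le n\le N}\{D_n+nY\}. \]
\end{lemma}

\begin{proof}
The function $g(x)\triangleq\max_n\{D_n+nx\}$ is convex and piecewise linear. It equals $D_0$ far to the left, and its slope rises from $0$ to $N$ in integer jumps. List its breakpoints as $\lambda_1\le\dots\le\lambda_N$, repeating each according to the size of the jump. Then
\[ g(x)=D_0+\sum_{i=1}^N(x-\lambda_i)^+. \]
For $n\ge1$, the inequality $D_n+n\lambda_n\le g(\lambda_n)$ reads $D_n\le D_0-\sum_{i\le n}\lambda_i$. Hence, on every sample path,
\[ \max_n\Big\{D_n+\sum_{i=1}^nX_i\Big\}\le D_0+\sum_{i=1}^N(X_i-\lambda_i)^+. \]
By Jensen's inequality, $\E(X_i-\lambda_i)^+\le\E(Y-\lambda_i)^+$. So the right side has mean at most $\E g(Y)$.
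\end{proof}

In the objective $\sum_aS_a(n_a)$, replace $S_a(n_a)$ by $n_aY_a$ for $a=1,\dots,K$ in turn. No replacement lowers the expected maximum. To see this, condition on the rewards of all arms other than $a$, which leaves the law of arm $a$ unchanged. For $0\le n\le N_a$, let $D_n$ be the largest contribution those arms can make to the current objective with budget $B-c_an$. Lemma~\ref{lem:price} now applies with $Y=Y_a$ and $X_i=\hat\mu_{a,i-1}=\E[Y_a\mid R_{a,1},\dots,R_{a,i-1}]$. After all $K$ replacements, since $Y_a\ge0$,
\[ W^\VZ\le\E\max_{n\in\mathcal N(B)}\sum_an_aY_a\le B\,\E\max_a\frac{Y_a}{c_a}=W^\FH. \tag*{\qedsymbol} \]

\subsection{Proof of $W^\VZ\ge V^\star$}

This is an instance of weak duality \citep{brown2010}, which we check directly. Let $n\in\mathcal N(B)$ count the pulls completed by a policy $\pi$. The event $\{n_a\ge i\}$ is determined by $R_{a,1},\dots,R_{a,i-1}$, the rewards of the other arms, and the policy's randomness. Given these, $R_{a,i}$ has mean $\hat\mu_{a,i-1}$. Therefore
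\[ V(\pi)=\sum_{a,i}\E\big[R_{a,i}\mathbf 1\{n_a\ge i\}\big]=\E\sum_aS_a(n_a)\le W^\VZ. \tag*{\qedsymbol} \]

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Always playing arm $1$ earns $B\varepsilon$ in expectation, so $V^\star\ge B\varepsilon$. Put
\[ \delta\triangleq\sum_{i=0}^{B-1}\frac{2\varepsilon}{2+i}\le2\varepsilon\log(B+1)\longrightarrow0. \]
Consider an epoch at which arm $1$ has not yet been played. The remaining budget is $jc_2$ with $j\in\{1,2\}$. The first $B$ sampled rewards of arm $1$ (extend the sample if necessary) are all zero with probability
\[ \prod_{i=0}^{B-1}\Big(1-\frac{2\varepsilon}{2+i}\Big)\ge1-\delta. \]
On this event, the $i$-sample estimate of arm $1$ is $2\varepsilon/(2+i)$. Every estimate of arm $2$ used by IRS.FH or IRS.V-Zero rests on at most two rewards, real or sampled, and so is at least $1/4$. Each policy therefore selects arm $2$ with probability $1-o(1)$:
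\begin{itemize}
\item \emph{IRS.V-Zero.} On the event above, an allocation with $n_2<j$ gains at most $\delta$ on arm $1$ and loses at least $1/4$ on arm $2$, relative to $(0,j)$. Thus $(0,j)$ is the unique optimum for large $B$.
\item \emph{IRS.FH.} On the same event, the ratio for arm $1$ is at most $2\varepsilon/c_2$, and that for arm $2$ is at least $1/(4c_2)$.
\item \emph{BTS.} Write $\tilde\mu_a$ for the sampled means. Since $\E e^{-B\tilde\mu_1}\ge\E(1-\tilde\mu_1)^B\ge1-\delta$, we have $B\tilde\mu_1\to0$ in probability. Arm $2$ is selected when $B\tilde\mu_1<2\tilde\mu_2$, and $\tilde\mu_2$ has one of three Beta laws that do not depend on $B$.
\end{itemize}
There are at most two such epochs, so the event $\mathcal E$ that arm $1$ is ever played has probability $o(1)$. This event is determined by the rewards of arm $2$ and the policy's randomness, and is thus independent of the true rewards of arm $1$. Hence $V(\pi)\le2+B\varepsilon\,\mathbb P(\mathcal E)=o(B\varepsilon)$. \qed

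\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

We use the probability matching argument of \citet{russo2014}. The posterior tail bound, the telescoping of inner problems and the idea of exchanging pulls go back to \citet{min2019}. All the steps we need are proved below.

Let $\E_t$ and $\mathbb P_t$ condition on the history before epoch $t$, and let $b_t$ be the remaining budget. If arm $a$ has been pulled $j_a$ times so far, write, suppressing $t$,
\[ X_{a,i}\triangleq\hat\mu_{a,j_a+i},\quad X_{a,\infty}\triangleq\mu_a,\quad m_a\triangleq X_{a,0},\quad
\sigma_a^2\triangleq\frac L{\nu+j_a},\quad Z_a^\pm\triangleq\sup_{0\le i\le\infty}\pm(X_{a,i}-m_a). \]
Let $A_t^*$ be the arm that the policy would select if its sample were replaced by the true parameters and future rewards. Given the history, $A_t$ has the same law as $A_t^*$ and is independent of these true quantities.

For each policy we will choose a cutoff $\bar b\ge c_{\max}-1$. Let $1,\dots,s$ be the epochs with $b_t>\bar b$. Every arm is affordable in these epochs, so $s<T$ and $b_{s+1}\le\bar b$. The event $\{t\le s\}$ is known before $A_t$ is drawn, so we may apply $\E_t$ to each term of an expected sum over $t\le s$.

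\begin{lemma}\label{lem:dev}
After $j$ observations of arm $a$, the posterior variance of $\mu_a$ is at most $L/(\nu+j)$. Moreover,
\[ \E\sum_{t\le s}Z^+_{A_t^*}\le G,\qquad \E\sum_{t\le s}Z^-_{A_t}\le2H. \]
\end{lemma}

\begin{proof}
The posterior density is proportional to $\exp(\xi\theta-w\psi_a(\theta))$ for some $\xi$, where $w=\nu+j$. Also $\mu_a=\psi_a'(\theta_a)$. Translating $\theta$ by $v$ in the normalizing integral and using $\psi_a''\le L$, we get, under this posterior,
\[ 1=\E e^{\xi v-w[\psi_a(\theta_a+v)-\psi_a(\theta_a)]}\ge\E e^{\xi v-wv\mu_a-wLv^2/2}. \]
With $v=-u/w$ this says $\E e^{u(\mu_a-\xi/w)}\le e^{Lu^2/(2w)}$ for all real $u$. Expanding at $u=0$ shows that the mean is $\xi/w$ and the variance is at most $L/w$.

Doob's maximal inequality for the submartingale $(e^{u(X_{a,i}-m_a)})_{0\le i\le\infty}$, with $u=\pm x/\sigma_a^2$, now gives $\mathbb P_t(Z_a^\pm>x)\le e^{-x^2/(2\sigma_a^2)}$ for $x>0$. Integrating this tail yields
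\[ \E_tZ^+_{A_t^*}\le\beta\,\E_t\sigma_{A_t^*}+\sum_a\E_t(Z_a^+-\beta\sigma_a)^+
\le\beta\,\E_t\sigma_{A_t}+K\sqrt{L/\nu}\,\frac{e^{-\beta^2/2}}\beta \]
and, by independence, $\E_tZ^-_{A_t}\le\sqrt{\pi/2}\,\E_t\sigma_{A_t}$. Finally, if arm $a$ is pulled $n_a$ times in the first $s$ epochs, the Cauchy--Schwarz inequality gives
\[ \sum_{t\le s}\sigma_{A_t}=\sum_a\sum_{j=0}^{n_a-1}\sqrt{\frac L{\nu+j}}\le\sqrt L\sum_a\Big(\frac1{\sqrt\nu}+2\sqrt{n_a}\Big)\le H. \qedhere \]
\end{proof}

\subsection{BTS}

Take $\bar b=c_{\max}-1$ and put $\rho\triangleq\max_a\mu_a/c_a$. Rewards are nonnegative and $B\le\bar b+\sum_{t\le s}c_{A_t}$. For any of the three policies, it follows that
\begin{align}
W^\BTS-V(\pi)&\le\bar b\,\Gamma+\E\sum_{t\le s}c_{A_t}\Big(\E_t\rho-\frac{m_{A_t}}{c_{A_t}}\Big)\notag\\
&\le\bar b\,\Gamma+c_{\max}\,\E\sum_{t\le s}\Big(\rho-\frac{m_{A_t^*}}{c_{A_t^*}}\Big).\label{eq:regret}
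\end{align}
The bracket in the first line is nonnegative. This lets us replace the factor $c_{A_t}$ by $c_{\max}$ before passing from $A_t$ to $A_t^*$.

For BTS, $\rho=\mu_{A_t^*}/c_{A_t^*}$, so each summand in \eqref{eq:regret} is at most $Z^+_{A_t^*}/c_{\min}$. Lemma~\ref{lem:dev} gives the first inequality. \qed

\subsection{IRS.FH}

Keep the same cutoff. Now $A_t^*$ maximizes $X_{a,h_a}/c_a$, so each summand in \eqref{eq:regret} is at most
\[ \frac1{c_{\min}}\Big(Z^+_{A_t^*}+\max_a|\mu_a-X_{a,h_a}|\Big). \]
Let $k_t\triangleq\lfloor b_t/c_{\max}\rfloor\in\{1,\dots,T-1\}$. Since $h_a\ge k_t-1$, the variance bound of Lemma~\ref{lem:dev} gives
\[ \E_t\max_a|\mu_a-X_{a,h_a}|\le\Big(\sum_a\E_t(\mu_a-X_{a,h_a})^2\Big)^{1/2}\le\sqrt{\frac{KL}{\nu+k_t-1}}. \]
Each value of $k_t$ occurs in at most $\kappa$ epochs, so these terms sum to at most $\kappa\sqrt{KL}(1/\sqrt\nu+2\sqrt T)$. Together with Lemma~\ref{lem:dev}, this gives the second inequality. \qed

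\subsection{IRS.V-Zero}

Take $\bar b=(c_{\max}-1)(1+\sum_ac_a)$, and let
\[ F_t\triangleq\max_{n\in\mathcal N(b_t)}\sum_a\sum_{i=0}^{n_a-1}X_{a,i} \]
be the value of the inner problem on the true future. For $t\le s$, the same maximum restricted to $n_{A_t}\ge1$ equals $m_{A_t}+F_{t+1}$. Thus $\Delta_t\triangleq F_t-m_{A_t}-F_{t+1}\ge0$. Theorem~\ref{thm:mono}, applied to the posterior, gives $\E_tF_t\le b_t\E_t\rho$, and hence $\E F_{s+1}\le\bar b\,\Gamma$. Since $\E F_1=W^\VZ$, telescoping gives
\begin{equation}\label{eq:telescope}
W^\VZ-V(\pi^\VZ)\le\bar b\,\Gamma+\E\sum_{t\le s}\Delta_t.
\end{equation}

Fix $t\le s$, and write $a=A_t$ and $a^*=A_t^*$. Let $n^*$ be the optimal allocation that defines $a^*$. All estimates are positive, because an identically zero reward would make $\psi_a$ constant and the prior improper. So $n^*$ leaves less than $c_{\min}$ unspent. It follows that $n^*_{a^*}\ge c_{\max}$, since otherwise $b_t\le(c_{\max}-1)\sum_kc_k+c_{\min}-1\le\bar b$.

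If $a\ne a^*$, exchange the last $c_a$ pulls of $a^*$ for $c_{a^*}$ further pulls of $a$. The new allocation has the same cost and uses arm $a$. Therefore
\[ 0\le\Delta_t\le c_ac_{a^*}\Big(\frac{m_{a^*}+Z^+_{a^*}}{c_{a^*}}-\frac{m_a-Z^-_a}{c_a}\Big). \]
This also holds when $a=a^*$, in which case $\Delta_t=0$. The bracket is nonnegative, so we may replace $c_ac_{a^*}$ by $c_{\max}^2$. Under $\E_t$ the terms in $m$ then cancel, because $A_t$ and $A_t^*$ have the same law. We are left with
\[ \E_t\Delta_t\le\kappa c_{\max}\,\E_t\big[Z^+_{A_t^*}+Z^-_{A_t}\big]. \]
Substituting into \eqref{eq:telescope} and applying Lemma~\ref{lem:dev} gives the third inequality. \qed

\end{document}
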